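# Bounded Risk-Sensitive Teams: Probability Weighting Turns a Common Reward into an Arbitrary Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bounded risk-sensitive Markov games (BRSMGs) of Tian, Sun and Tomizuka, agents reason by the quantal level-$k$ model and evaluate outcomes by cumulative prospect theory (CPT). We ask whether two such agents behave like teammates when they have the same reward and the same risk attitude. They need not. For every continuous probability weighting function other than the identity, and every general-sum Markov game, we construct a common-reward game in which two identical CPT agents respond to each other like the risk-neutral players of the given game. The accuracy is arbitrary, and the simulation holds at all levels from the fourth on, from any level-0 policy. Consequently, teammates' reasoning can be chaotic, and it settles in every one-shot team exactly when probabilities are undistorted. For the Tversky–Kahneman weighting with parameter $\gamma\to1$, the least reward range that permits sustained large oscillations has order $1/(1-\gamma)$. With random rewards, computing a team's logit equilibrium becomes PPAD-hard. In the inverse problem, two levels can refute a common reward in a one-shot game with undistorted probabilities, whereas CPT teams can imitate any game to any finite depth.

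## 1 Introduction

A common reward is the usual model of cooperation in multi-agent systems. For expected-utility agents it is a strong assumption. In a one-shot game the reward supplies a potential function, so successive quantal responses improve a single objective and eventually settle.

Human agents, however, distort probabilities. Tian, Sun and Tomizuka (2021) introduced the BRSMG to combine this effect with finite reasoning depth. They gave algorithms for computing policies and learning rewards, and observed in a navigation task that risk sensitivity changes how well agents of different levels coordinate. This suggests a structural question: *what does a common reward imply about the behavior of two identical BRSMG agents?*

We show that it implies essentially nothing once the weighting function is nonlinear. An agent conditions on its own action, but treats its partner's action as part of a lottery. Two agents therefore apply the same nonlinear functional to different lotteries. We design this discrepancy to equal any prescribed difference between two reward functions.

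**Contributions.**

1. We prove that teams of identical CPT agents simulate all general-sum Markov games, for every nonlinear weighting function. The simulation survives small reward perturbations (Theorem 1).
2. For the forward problem, we characterize the weighting functions under which team reasoning always settles, find the order of the stakes at which it can fail, and prove hardness of equilibrium computation (Theorems 2 and 3).
3. For the inverse problem, we give a test of cooperation for expected-utility agents and show that, under probability weighting, some team reproduces the likelihoods of any given game to any accuracy (Theorem 4).

## 2 Related Work

**Bounded rationality and dynamics.** Quantal level-$k$ reasoning iterates the logit response of McKelvey and Palfrey (1995); see Wright and Leyton-Brown (2017). Potential arguments for teams are classical (Monderer and Shapley 1996; Hofbauer and Sandholm 2002) and extend to near-potential games (Candogan, Ozdaglar and Parrilo 2013). Theorem 2(a) is an instance of that method. Chaos in potential games is known for learning rules with large steps (Palaiopanos, Panageas and Piliouras 2017; Falniowski and Mertikopoulos 2024). Andrade, Frongillo and Piliouras (2021) approximate arbitrary flows by replicator dynamics with an unrestricted payoff matrix. We obtain universality with identical payoffs, under an update rule that always settles in one-shot teams without probability weighting.

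**Risk measure.** Our construction builds on Machina's (1982) observation that a smooth preference functional acts locally as an expected utility that depends on the base lottery. Fiat and Papadimitriou (2010) prove hardness for players whose risk attitude also covers their own randomization. The closest model to ours is the action-dependent formulation of Mazumdar, Panaganti and Shi (2024). They identify tractable regimes of risk aversion and quantal response, and give an example in which risk aversion destroys zero-sum structure. Liang, Mohammadi and Zhang (2026) study fictitious play with non-expected utility, including CPT, in two-action games. We know of no earlier simulation of general games by teams with identical risk attitudes.

**Inverse reward learning.** Rolland et al. (2022) and Liao et al. (2026) give rank conditions for identifying the rewards of risk-neutral agents. Armstrong and Mindermann (2018) show that rewards cannot be inferred when the agent's irrationality is unrestricted. In Theorem 4 the team's behavioral model is fixed in advance.

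## 3 Preliminaries

### 3.1 Markov Games and Teams

A Markov game $\mathcal G$ has a finite state set $\mathcal S$, finite action sets $A^1,A^2$, rewards $R^i(s,a,b)$, a deterministic transition $s'=\mathcal T(s,a,b)$, and a discount $\delta\in[0,1)$. It is a *team* if $R^1=R^2\ge1$. It is *one-shot* if it has one state and $\delta=0$.

Where explicitly stated, we allow *random rewards*. These also depend on a fresh uniform variable $U\in[0,1]$, unknown when actions are chosen.

### 3.2 Cumulative Prospect Theory

A *weighting function* is a continuous nondecreasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Let $\nu$ be the atomless probability measure with $\nu([z,1])=w(1-z)$. If $X\in[t_0,t_0+\Lambda]$ has quantile function $q_X$, put

$$C_w(X)=t_0+\int_{t_0}^{t_0+\Lambda}w(\mathbb P(X>t))\,dt=\int_0^1q_X\,d\nu .$$

The CPT value of a gain $X$ is $C_w(X^\alpha)$, where $\alpha\in(0,1]$. The Tversky–Kahneman (1992) function

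$$w_\gamma(p)=p^\gamma\big/\big(p^\gamma+(1-p)^\gamma\big)^{1/\gamma}$$

is increasing for $\gamma\in[1/2,1]$ (Ingersoll 2008).

Write $\Delta=\max_p|w(p)-p|$. Let $\omega$ be the least concave majorant of the modulus of continuity of $w$. Then $\omega(0+)=0$ and $\omega(t)\le t+2\Delta$. The functional $C_w$ is monotone, commutes with adding constants, and satisfies

$$|C_w(X)-C_w(X')|\le\int\omega\big(|\mathbb P(X\le t)-\mathbb P(X'\le t)|\big)dt,\qquad |C_w(X)-\mathbb EX|\le\Lambda\Delta.\tag{1}$$

### 3.3 Quantal Level-$k$ Model

Against a policy $y$ of agent 2, the BRSMG Q-values of agent 1 solve

$$Q(s,a)=C_w\Big(\big(R^1(s,a,b)+\delta\max_{a'}Q(s',a')\big)^\alpha\Big),\qquad b\sim y(s).\tag{2}$$

Its *response* is the softmax of the *scores* $\beta Q(s,\cdot)$, where $\beta>0$. Agent 2 is treated symmetrically. Starting from *anchors* $\pi^{i,0}$, the policy $\pi^{i,k}$ is the response to $\pi^{-i,k-1}$. Both members of a team always use the same $w,\alpha,\beta$.

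Equation (2) is a $\delta$-contraction on nonnegative $Q$ when rewards are at least 1. When $\alpha=1$ it is a $\delta$-contraction for all real rewards. We repeatedly use two facts:

- **(F1)** A trial function that satisfies (2) up to error $e$ is within $e/(1-\delta)$ of the solution.
- **(F2)** Changing scores by at most $e$, up to a common constant, changes log-probabilities by at most $2e$.

By (1) and (F1), the logarithm of a response is uniformly continuous in the partner's policy.

In a *$\rho$-hierarchy*, every score at every level may be changed by at most $\rho$ before the softmax. The exact hierarchy is a special case.

## 4 Bounded Risk-Sensitive Teams

### 4.1 Teams Simulate General-Sum Games

Given $\mathcal G$, let $\Gamma^i$ be agent $i$'s risk-neutral response map, obtained with $w=\mathrm{id}$ and $\alpha=\beta=1$.

**Definition 1.** A *labelled team over $\mathcal G$* is a team with action sets $A^i\times\Omega^i$, for finite label sets $\Omega^i$, and with the states, transitions and discount of $\mathcal G$. Labels do not affect transitions. We write $\bar\pi$ for the marginal of a policy on $A^i$. A policy is *label-blind* if $\pi=\bar\pi\otimes\mathrm{unif}$.

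**Theorem 1.** *Let $w\ne\mathrm{id}$ and $\alpha=\beta=1$. For every Markov game $\mathcal G$ and $\varepsilon>0$, there are a labelled team over $\mathcal G$, with deterministic rewards, and a number $\rho>0$ such that every $\rho$-hierarchy of the team satisfies*

$$\Big\|\log\pi^{i,k}-\log\big(\Gamma^i(\bar\pi^{-i,k-1})\otimes\mathrm{unif}\big)\Big\|_\infty\le\varepsilon\tag{3}$$

*for $i=1,2$ and all $k\ge4$. If the anchors are label-blind, (3) holds for all $k\ge1$.*

The anchors may even depend on the partner's action, as the follower anchor of Tian et al. does. By (F1), the conclusion survives reward perturbations of size $(1-\delta)\rho$.

*Proof.* The complete argument is in Sections A–C of the supplementary material. It has three steps.

First, we find an affine family of distributions, indexed by $\xi$, along which $C_w$ has zero first derivative and nonzero second derivative at $\xi=0$.

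Second, agent 1 chooses a sign $\sigma$ along with its action. The common reward is $R^2$ plus a large lottery whose index is proportional to

$$\sigma\Big(M\pm\frac{R^1-R^2}{2M}\Big),\qquad M\gg1.$$

Agent 1 knows $\sigma$, so its value contains the square of the mean index. The cross term adds $R^1-R^2$ to its reward. It is nearly indifferent between the signs and plays them almost equally often. For agent 2 the mean index is then nearly zero, and it perceives $R^2$ alone.

Third, further labels generate the lottery. A randomness extractor makes these labels nearly uniform after two levels, whatever the anchors. ∎

The result extends to concave utility. The proof is in Section D.

**Corollary 1.** *Let $w\neq\mathrm{id}$. Give the team an exponent $\alpha<1$ and its own discount $\delta$, and let $\mathcal G$ have discount $\delta_0$. The exact hierarchies of a suitable team satisfy the conclusion of Theorem 1 if either*

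- *$\delta_0=0$ and $\beta=1$, or*
- *$0<\delta_0\le\alpha\delta(1-\delta)^{1-\alpha}$ and $\beta$ is sufficiently large.*

### 4.2 Convergence and Its Failure

We now consider one-shot teams. Behavior depends only on $\beta R^\alpha$ up to an additive constant, so in proofs we take $\alpha=\beta=1$.

**Corollary 2.** *Let $w\ne\mathrm{id}$, let $f$ be a continuous self-map of a probability simplex, and let $\varepsilon>0$. Some labelled one-shot team satisfies*

$$\|\bar\pi^{1,k+2}-f(\bar\pi^{1,k})\|_1\le\varepsilon$$

*for all $k\ge3$, and for all $k\ge0$ if its anchors are label-blind.*

*Proof.* After a small perturbation, $f$ has positive coordinates. Take a finite Euclidean $r$-net $\{p_b\}_{b\in A^2}$ of the simplex. Reward agent 2 by the quadratic scoring rule:

$$R^2(a,b)=\lambda\big(2p_b(a)-\|p_b\|_2^2\big),\qquad R^1(a,b)=\log f(p_b)(a).$$

Against $x$, action $b$ earns $\lambda(\|x\|_2^2-\|x-p_b\|_2^2)$. So $\Gamma^2(x)$ puts mass at most $|A^2|e^{-3\lambda r^2}$ on points farther than $2r$ from $x$. For small $r$ and then large $\lambda$, the map $\Gamma^1\circ\Gamma^2$ is uniformly within $\varepsilon/2$ of $f$. Apply Theorem 1 and the uniform continuity of $\Gamma^1$. ∎

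Even in a risk-neutral team, consecutive levels may miscoordinate forever, so we compare levels two apart. Let $\mu_k=\pi^{1,k}$ for even $k$ and $\mu_k=\pi^{2,k}$ for odd $k$; the other chain is symmetric. Put

$$d_k=\|\mu_{k+2}-\mu_k\|_1,\qquad \mathrm{osc}=\limsup_{N\to\infty}\Big(\frac1N\sum_{k=1}^Nd_k^2\Big)^{1/2}.$$

Reasoning *settles* if $d_k\to0$. The *stakes* are $S=\beta(\max R^\alpha-\min R^\alpha)$.

**Theorem 2.**

*(a) Every one-shot team satisfies*

$$\sum_{k=1}^Nd_k^2\le4N(S\Delta)^2+4S+4\log(|A^1||A^2|).$$

*(b) Reasoning settles in every one-shot team if and only if $w=\mathrm{id}$.*

*(c) Let $S^*(\gamma)$ be the infimum of the stakes of one-shot teams with weighting $w_\gamma$, uniform anchors and $\mathrm{osc}\ge1$. Then $S^*(\gamma)=\Theta(1/(1-\gamma))$ as $\gamma\uparrow1$.*

*Proof.* (a) Let $\Phi(x,y)=x^\top Ry+\mathrm{Ent}(x)+\mathrm{Ent}(y)$, where $\mathrm{Ent}$ is entropy. Let $\Phi_k$ be its value at the profile formed by $\mu_k$ and $\mu_{k+1}$. By (1), $\mu_{k+2}=\mathrm{softmax}(v+e)$, where $v$ lists the expected rewards against $\mu_{k+1}$ and $\|e\|_\infty\le S\Delta$. Pinsker's inequality gives

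$$\Phi_{k+1}-\Phi_k=\mathrm{KL}(\mu_k\|\mu_{k+2})-\langle\mu_{k+2}-\mu_k,e\rangle\ge\tfrac12d_k^2-S\Delta d_k\ge\tfrac14d_k^2-(S\Delta)^2.$$

Sum over $k$, noting that the range of $\Phi$ has length at most $S+\log(|A^1||A^2|)$.

(b) If $w=\mathrm{id}$, then $\sum d_k^2<\infty$ by (a). Otherwise use Corollary 2 with two actions, identifying a policy with the probability $p$ of the first. Take $\varepsilon=0.1$ and a continuous $f$ equal to 1 on $[0,0.5]$ and to 0 on $[0.9,1]$. From uniform anchors, levels $2,4,6,\dots$ alternate between $p\ge0.95$ and $p\le0.05$. Thus $d_k\ge1.8$ for even $k\ge2$, and $\mathrm{osc}>1$.

(c) Part (a) gives $S^*\ge1/(2\Delta)$. Section E bounds $\Delta$ and realizes the example in (b) with stakes $O(1/(1-\gamma))$. ∎

### 4.3 Computing an Equilibrium

An *$\varepsilon$-logit equilibrium* is a pair of policies, each within $\varepsilon$ in $\ell_1$ of the response to the other. Consider finding one in a one-shot team with random rewards and $\alpha=\beta=1$. Each action pair comes with a list of equally likely rational rewards. A bound on the rewards and $1/\varepsilon$ are given in unary.

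For $w=\mathrm{id}$, Theorem 2(a), applied to the mean rewards, gives $d_k\le\varepsilon$ within polynomially many levels. The pair $\mu_k,\mu_{k+1}$ is then a solution.

**Theorem 3.** *For each fixed rational $\gamma\in[1/2,1)$, the problem with weighting $w_\gamma$ is PPAD-hard.*

The proof, in Section E, reduces from approximate Nash equilibrium.

## 5 The Inverse Reward Learning Problem

Can demonstrations show that two agents do not share a reward? For a one-shot hierarchy whose anchors are ordinary policies, define

$$J^i=\big\langle\pi^{i,1}-\pi^{i,0},\ \log\pi^{i,2}-\log\pi^{i,1}\big\rangle .$$

**Theorem 4.**

*(a) If $w=\mathrm{id}$, every one-shot team has $J^1=J^2$.*

*(b) Let $w\ne\mathrm{id}$ and $\alpha=\beta=1$. Let $\pi^{i,k}_{\mathcal G}$ be the risk-neutral hierarchy of any Markov game $\mathcal G$, from given anchor policies. For every $k_{\max}$ and $\varepsilon>0$, some labelled team with anchors $\pi^{i,0}_{\mathcal G}\otimes\mathrm{unif}$ satisfies*

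$$\big\|\log\pi^{i,k}-\log(\pi_{\mathcal G}^{i,k}\otimes\mathrm{unif})\big\|_\infty\le\varepsilon,\qquad1\le k\le k_{\max}.$$

*Proof.* (a) Up to a constant vector, $\log\pi^{1,2}-\log\pi^{1,1}$ equals $R(\pi^{2,1}-\pi^{2,0})$. The same holds for agent 2 with $R^\top$. Hence both statistics equal $(\pi^{1,1}-\pi^{1,0})^\top R(\pi^{2,1}-\pi^{2,0})$.

(b) Apply Theorem 1 with accuracy $\varepsilon'$. By induction on $k$ and uniform continuity of $\log\Gamma^i$, the error at each fixed level tends to zero with $\varepsilon'$. ∎

The policies $\pi_{\mathcal G}^{i,k}\otimes\mathrm{unif}$ are exactly those of risk-neutral players of $\mathcal G$ whose labels are irrelevant. Consider any demonstrations with $n$ joint actions in total, labels included. Their log-likelihoods under the two models differ by at most $2n\varepsilon$, for every assignment of levels up to $k_{\max}$, and hence for every prior on these levels.

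## 6 Examples

**Teammates that look like adversaries.** Take the zero-sum game $R^1=-R^2=\mathrm{diag}(2,1)$ with uniform anchors. For $t=(1+e^{-1/2})^{-1}-\frac12$,

$$\pi^{1,1}-\pi^{1,0}=(t,-t),\qquad\pi^{2,1}-\pi^{2,0}=(-t,t).$$

Thus $J^1=-3t^2$ and $J^2=3t^2$. Uniform labels do not change these statistics, and log-errors of size $\varepsilon$ change them by $O(\varepsilon)$, regardless of the number of labels. For small $\varepsilon$, no expected-utility team imitates even the first two levels. A CPT team can imitate any number of them.

**Chaotic reasoning.** In Corollary 2 take two actions, $\varepsilon=0.1$, $f(0.2)=f(0.8)=0$ and $f(0.4)=f(0.6)=1$. Put $I_0=[0.2,0.4]$ and $I_1=[0.6,0.8]$. With label-blind anchors, let $p_j(t)$ be agent 1's probability of its first action at level $2j$, where $p_0(t)=t$.

If $p_j$ maps a compact interval onto $I_0$ or $I_1$, its image under the continuous map $p_{j+1}$ contains both. So $p_{j+1}$ maps a compact subinterval onto whichever one we choose. By nested intervals, every binary sequence $(e_j)$ occurs: some $t$ has $p_j(t)\in I_{e_j}$ for all $j$. This all happens in one fixed team.

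## 7 Conclusion

Any nonlinear probability weighting lets identical BRSMG agents with a common reward reproduce an arbitrary conflict of interest. Guarantees for cooperative play, and inferences of cooperation from data, therefore need a further restriction, such as a bound on stakes times distortion.

These are worst-case results. Our deterministic teams have very large label sets, although with random rewards it suffices to double one agent's actions. We have not determined the smallest oscillating team, or how often oscillation occurs in natural tasks.

## Supplementary Material

### A. A Curved Direction of the CPT Value

**Lemma 1.** *If $w\ne\mathrm{id}$, there is $h\in C_c^\infty(0,1)$ with*

$$\int h\,d\nu=0,\qquad\kappa:=\int hh'\,d\nu\ne0.\tag{4}$$

*Proof.* Put $\mathcal L(f)=\int f'\,d\nu$. If $\mathcal L$ vanished on $C_c^\infty(0,1)$, then $\nu$ would have constant density on $(0,1)$. Since $\nu$ has no atoms, this would force $w=\mathrm{id}$.

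By a partition of unity, some $f$ of arbitrarily short support has $\mathcal L(f)\ne0$. We may thus suppose its support lies in the interior of a closed interval $I\subset(0,1)$ with $\nu(I)<1$. Choose a smooth $g$ supported in $I$ and equal to 1 on $\operatorname{supp}f$. Since $\nu$ is atomless, there are $\phi_1,\phi_2\in C_c^\infty((0,1)\setminus I)$ with disjoint supports and $\nu$-integral 1. The functions

$$h_1=f-\Big(\int f\,d\nu\Big)\phi_1,\qquad h_2=g-\Big(\int g\,d\nu\Big)\phi_2$$

have $\nu$-integral zero, and $h_1h_2=f$. Hence

$$\mathcal L((h_1+h_2)^2)-\mathcal L((h_1-h_2)^2)=4\mathcal L(f)\ne0,$$

so one of $h_1\pm h_2$ satisfies (4). ∎

Fix any $h\in C_c^3(0,1)$ satisfying (4), extended by zero to $\mathbb R$. Put

$$\chi=\operatorname{sign}\kappa,\qquad m=\int z\,d\nu,\qquad\theta=|\nu-\mathrm{Leb}|(\operatorname{supp}h).$$

For $|\xi|\|h'\|_\infty\le\frac12$, the function $F_\xi(z)=z+\xi h(z)$ has slope at least $\frac12$ and restricts to a distribution function on $[0,1]$.

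**Lemma 2.** *Let $K\ge1$, $\eta>0$ and $L=1/(|\kappa|\eta^2)$. Suppose $\eta K\|h'\|_\infty\le\frac12$ and $\operatorname{supp}h\subset(2K/L,1-2K/L)$. Let $(H,c)$ be a random pair, independent of $U$, with $|H|,|c|\le K$. Then $X=LF_{\eta H}^{-1}(U)+c$ satisfies*

$$\big|C_w(X)-Lm-\chi(\mathbb EH)^2-\mathbb Ec\big|\le\mathrm{Err}:=C_h\,\eta K^3\Big(1+\frac{\theta}{|\kappa|}\Big)+4K\omega(2K/L),\tag{5}$$

*where $C_h$ depends only on an upper bound for $\|h\|_{C^3}$.*

For fixed $K$, the hypotheses hold for small $\eta$, and $\mathrm{Err}\to0$ as $\eta\to0$.

*Proof.* Put $\xi=\eta\mathbb EH$ and $\bar c=\mathbb Ec$. We first bound

$$e(z)=q_X(z)-LF_\xi^{-1}(z)-\bar c.$$

The variable $F_{\eta H}^{-1}(U)$ has distribution function $\mathbb EF_{\eta H}=F_\xi$ on $[0,1]$. Adding $c$ moves every quantile by at most $K$. Thus $|e(z)|\le2K$ on $(0,1)$.

On $[K/L,1-K/L]$, the distribution function of $X/L$ equals $G(t)=\mathbb EF_{\eta H}(t-c/L)$. The function $G$ has slope at least $\frac12$ on $\mathbb R$, and

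$$|G(t)-F_\xi(t-\bar c/L)|=\eta\big|\mathbb E\big[H\big(h(t-c/L)-h(t-\bar c/L)\big)\big]\big|\le2\eta K^2\|h'\|_\infty/L.$$

By the support assumption, $G(K/L)\le2K/L$ and $G(1-K/L)\ge1-2K/L$. For $z\in(2K/L,1-2K/L)$ we therefore have $q_X(z)=LG^{-1}(z)$, which gives $|e(z)|\le4\eta K^2\|h'\|_\infty$. The remaining $z$ have $\nu$-measure at most $2\omega(2K/L)$. With $\Psi(\xi)=\int F_\xi^{-1}d\nu$, we obtain

$$|C_w(X)-L\Psi(\xi)-\bar c|\le4\eta K^2\|h'\|_\infty+4K\omega(2K/L).$$

By implicit differentiation, the first two $\xi$-derivatives of $F_\xi^{-1}$ at $\xi=0$ are $-h$ and $2hh'$. So $\Psi(0)=m$, $\Psi'(0)=0$ and $\Psi''(0)=2\kappa$. The third derivative of $F_\xi^{-1}$ is bounded in terms of $\|h\|_{C^3}$ and vanishes outside $\operatorname{supp}h$. Since $\int_0^1F_\xi^{-1}dz=\frac12-\xi\int h\,dz$ is affine in $\xi$,

$$|\Psi'''(\xi)|=\Big|\int\partial_\xi^3F_\xi^{-1}\,d(\nu-\mathrm{Leb})\Big|\le C_h\theta .$$

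Taylor's theorem gives $|L\Psi(\xi)-Lm-\chi(\mathbb EH)^2|\le C_h\eta K^3\theta/|\kappa|$. Enlarging $C_h$ proves (5). ∎

### B. Simulation with Random Rewards

In Sections B and C, $\alpha=\beta=1$. Call a policy $x$ on $A^1\times\{\pm1\}$ *$t$-balanced* if

$$\sum_a|x(s,a,+)-x(s,a,-)|\le t\quad\text{for every }s.$$

Write $Q^i_{\mathcal G}$ for the risk-neutral Q-values in $\mathcal G$ against the partner's marginal policy.

**Lemma 3.** *For every $\varepsilon>0$ there is a team $\mathcal H$ with random rewards, nondecreasing in $U$, and action sets $A^1\times\{\pm1\}$ and $A^2$, together with constants $\lambda^1,\lambda^2$ and $\zeta\in(0,\varepsilon]$, such that:*

*(a) against every policy, $|Q^1_{\mathcal H}(s,a,\sigma)-Q^1_{\mathcal G}(s,a)-\lambda^1|\le\zeta$;*

*(b) against every $3\zeta$-balanced policy, $|Q^2_{\mathcal H}(s,b)-Q^2_{\mathcal G}(s,b)-\lambda^2|\le\varepsilon$.*

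*Proof.* Let $B\ge1$ bound $|R^i|/(1-\delta)$ for both $i$, and let $M\ge B$. Set

$$D=R^1-R^2,\qquad H=M+\frac{\chi D}{2M},\qquad K=2M,\qquad\zeta=\frac{2B^2}{(1-\delta)M^2}.$$

Choose $\eta$ so that Lemma 2 applies with $\mathrm{Err}\le B^2/M^2$. Give $\mathcal H$ the transitions of $\mathcal G$ and the common reward

$$LF^{-1}_{\eta\sigma H(s,a,b)}(U)+R^2(s,a,b)+B+1.\tag{6}$$

This reward is at least 1, and its range has length at most $L+2B$. Define

$$(1-\delta)\lambda^1=Lm+B+1+\chi M^2,\qquad(1-\delta)\lambda^2=Lm+B+1.$$

Insert the trial function $Q^i_{\mathcal G}+\lambda^i$ into (2). Apply Lemma 2 to the pair $(\sigma H,c)$, where $c=R^2+\delta\max Q^i_{\mathcal G}(s',\cdot)$. The pair is random through the partner's action, and both entries are bounded by $K$.

For agent 1 the sign is fixed, so

$$\chi(\mathbb E[\sigma H])^2=\chi M^2+\mathbb ED+\chi(\mathbb ED)^2/(4M^2).$$

Also $\mathbb ED+\mathbb Ec=Q^1_{\mathcal G}(s,a)$. The residual in (2) is at most $2B^2/M^2$, and (F1) gives (a).

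For agent 2, $\mathbb Ec=Q^2_{\mathcal G}(s,b)$, and balance gives $|\mathbb E[\sigma H]|\le6\zeta M$. The residual is at most

$$B^2/M^2+36\zeta^2M^2=O(M^{-2}).\tag{7}$$

For large $M$ we have $\zeta\le\varepsilon$, and (F1) gives (b). ∎

### C. Removing the Randomness

We use a jointly controlled lottery (Aumann and Maschler 1995), made stable by an extractor of the type introduced by Chor and Goldreich (1988).

For a prime $P$, let the agents choose additional labels $\mathbf u,\mathbf v\in\mathbb Z_P^2$. Replace $U$ in (6) by

$$Z(\mathbf u,\mathbf v)=\big((u_1v_1+u_2+v_2)\bmod P\big)/P.$$

Call the resulting deterministic team $\mathcal H_P$. In both $\mathcal H$ and $\mathcal H_P$, all Q-values and all outcomes in (2) lie in one interval of length $\Lambda=(L+2B)/(1-\delta)$.

A policy is *$\tau$-flat* if, at each state, replacing its $\mathbb Z_P^2$-label by an independent uniform one changes it by at most $\tau$ in $\ell_1$. An $\ell_1$ change of size $d$ increases this quantity by at most $2d$.

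**Lemma 4.** *The following hold for either agent.*

*(a) Against a $\tau$-flat policy, its Q-values in $\mathcal H_P$ are within $\Lambda\omega(\tau+1/P)/(1-\delta)$ of those in $\mathcal H$ against the corresponding marginal.*

*(b) Suppose that, given any state and any action of $\mathcal H$, each of the partner's labels has conditional probability at most $e^{\Lambda+1}/P^2$. Then the response is $4\vartheta$-flat, where*

$$\vartheta=\Lambda e^\Lambda\,\omega\Big(\sqrt{e^{\Lambda+1}/P}\Big).$$

*Proof.* Since $Z$ is symmetric, consider the agent with label $\mathbf u$. Let $a,b$ denote the two agents' actions in $\mathcal H$. Given $s,a,b$ and the continuation values, the event that the outcome is at most $t$ says that $Z$, or $U$, lies in an initial interval.

(a) If $\mathbf v$ is uniform, then $Z$ is uniform on $\{0,1/P,\dots,(P-1)/P\}$ for every $\mathbf u$. An initial interval then has probability within $1/P$ of its length. With equal continuation values, the outcome distribution functions in the two games thus differ by at most $\tau+1/P$. Apply (1) and (F1).

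(b) Use the responder's actual continuation values, and fix $s,a$. Let $G_{\mathbf u}$ be the outcome distribution function. Let $\bar G$ be the one obtained by making $\mathbf v$ independent and uniform. It does not depend on $\mathbf u$; denote its $C_w$-value by $\bar Q(a)$.

Fix $b,t$. Let $g$ be the indicator of the corresponding initial interval minus its mean over the grid, and put $g_{\mathbf u}(\mathbf v)=g(Z(\mathbf u,\mathbf v))$. If $u_1\ne u_1'$, then $Z(\mathbf u,\mathbf v)$ and $Z(\mathbf u',\mathbf v)$ are independent for uniform $\mathbf v$. For each fixed $u_2$, the $P$ functions $g_{\mathbf u}$ are therefore orthogonal in $L^2(\mathrm{unif})$, with norms at most 1.

The conditional density $\varphi$ of $\mathbf v$ relative to uniform satisfies $\|\varphi\|_2^2\le e^{\Lambda+1}$. Averaging Bessel's inequality over $u_2$ gives

$$\mathbb E_{\mathbf u}\langle\varphi,g_{\mathbf u}\rangle^2\le e^{\Lambda+1}/P,$$

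with $\mathbf u$ uniform. The difference $G_{\mathbf u}(t)-\bar G(t)$ is the average of these inner products over the partner's $b$. Hence $\mathbb E_{\mathbf u}|G_{\mathbf u}(t)-\bar G(t)|\le\sqrt{e^{\Lambda+1}/P}$. By (1) and concavity of $\omega$,

$$\mathbb E_{\mathbf u}|Q(s,a,\mathbf u)-\bar Q(a)|\le e^{-\Lambda}\vartheta .$$

Since $|e^x-1|\le e^\Lambda|x|$ for $|x|\le\Lambda$,

$$\sum_{a,\mathbf u}\big|e^{Q(s,a,\mathbf u)}-e^{\bar Q(a)}\big|\le\vartheta\sum_{a,\mathbf u}e^{\bar Q(a)}.$$

After normalization, the response is within $2\vartheta$ of a 0-flat policy, so it is $4\vartheta$-flat. ∎

**Proof of Theorem 1.** Apply Lemma 3 with accuracy $\varepsilon/8$. Then choose, in order:

- $\tau>0$ with $\Lambda\omega(2\tau)\le(1-\delta)\zeta$;
- a prime $P\ge1/\tau$ with $4\vartheta\le\tau/2$;
- $\rho=\min(\zeta,\tau/16,1/2)$.

Consider a $\rho$-hierarchy of $\mathcal H_P$. At every level $k\ge1$ the scores lie in an interval of length $\Lambda+1$, whatever the anchors. These policies satisfy the hypothesis of Lemma 4(b). Perturbing scores by $\rho$ moves a policy by at most $e^{2\rho}-1\le4\rho$ in $\ell_1$. Since $\tau/2+8\rho\le\tau$, every policy at a level $k\ge2$ is $\tau$-flat.

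Suppose $\pi^{2,k-1}$ is $\tau$-flat. By Lemmas 4(a) and 3(a), agent 1's level-$k$ scores are within $3\zeta$ of $Q^1_{\mathcal G}+\lambda^1$. By (F2), (3) holds with error $6\zeta\le\varepsilon$. Moreover, the probabilities of $(a,+)$ and $(a,-)$ have ratio in $[e^{-6\zeta},e^{6\zeta}]$. Since $\tanh(3\zeta)\le3\zeta$, the policy $\pi^{1,k}$ is $3\zeta$-balanced. This applies to all $k\ge3$.

Suppose $\pi^{1,k-1}$ is $\tau$-flat and $3\zeta$-balanced. By Lemmas 4(a) and 3(b), agent 2's level-$k$ scores are within $2\zeta+\varepsilon/8\le\varepsilon/2$ of $Q^2_{\mathcal G}+\lambda^2$. This gives (3) for all $k\ge4$.

Finally, label-blind anchors are 0-flat and 0-balanced. The level-1 Q-values then do not depend on the $\mathbb Z_P^2$-label, so level 1 is $8\rho$-flat. The two preceding paragraphs now apply to every $k\ge1$. ∎

### D. Proof of Corollary 1

Let $\hat R\ge1$ be the reward from Theorem 1 for discount $\delta_0$. Let $\hat Q$ be its Q-values, with exponent 1, against an arbitrary partner. For $x_0\ge1/(1-\delta)$, put

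$$g=\alpha x_0^{\alpha-1},\qquad R=x_0-\delta x_0^\alpha+\hat R/(\beta g)\ \ge1 .$$

Use $x_0^\alpha+\hat Q/\beta$ as a trial function in (2) for $R$. The argument of the power is $x_0+Y/(\beta g)$, where $Y=\hat R+\delta g\max\hat Q(s',\cdot)$ is nonnegative and uniformly bounded. Taylor's theorem gives

$$\beta\Big[\big(x_0+Y/(\beta g)\big)^\alpha-x_0^\alpha\Big]=Y+O(\beta^{-1}x_0^{-\alpha}).$$

By (F1), uniformly over partners,

$$\beta Q-\beta x_0^\alpha=\hat Q+O\big(\beta^{-1}x_0^{-\alpha}+|\delta g-\delta_0|\big).$$

If $\delta_0=0$, take $\beta=1$ and $x_0$ large. Otherwise the assumed bound on $\delta_0$ lets us choose $x_0$ with $\delta g=\delta_0$, and we take $\beta$ large. In both cases the error is at most $\rho$. The exact hierarchy for $R$ is then a $\rho$-hierarchy for $\hat R$. ∎

### E. The Tversky–Kahneman Weighting

Suppose $w_\gamma''(1-z)$ has no zero on an interval. Take nonzero nonnegative $C^3$ bumps $h_1,h_2$ with disjoint supports in it, and set

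$$h=h_1-t\,h_2,\qquad t=\int h_1\,d\nu\Big/\int h_2\,d\nu .$$

Since $\nu$ has density $w_\gamma'(1-z)$, integration by parts gives

$$\kappa=\tfrac12\int h(z)^2\,w_\gamma''(1-z)\,dz\ne0.\tag{8}$$

So $h$ satisfies (4).

**Proof of Theorem 2(c).** From $1\le p^\gamma+(1-p)^\gamma\le2^{1-\gamma}$ we get

$$2^{-(1-\gamma)/\gamma}p\le w_\gamma(p)\le p^\gamma\le\gamma p+1-\gamma .$$

Thus $\Delta\le(1-\gamma)/\gamma$, and part (a) gives $S^*(\gamma)\ge\gamma/(2(1-\gamma))$.

For the upper bound, $w_\gamma(p)$ is jointly analytic for $0<p<1$, and

$$\partial_\gamma w_\gamma(p)\big|_{\gamma=1}=p(1-p)\log\frac p{1-p}.$$

The second $p$-derivative of this expression is $2\log\frac{1-p}p+\frac{1-2p}{p(1-p)}$, which is positive on $[0.1,0.4]$. Uniformly on that interval,

$$|w_\gamma'-1|=O(1-\gamma),\qquad-w_\gamma''=\Theta(1-\gamma).$$

Fix $h_1,h_2$ supported in $[0.6,0.9]$. As $\gamma\uparrow1$, the norm $\|h\|_{C^3}$ stays bounded, $\theta=O(1-\gamma)$, and $|\kappa|=\Theta(1-\gamma)$ by (8).

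The target game and accuracy used in Theorem 2(b) do not depend on $\gamma$. Neither, then, do $B,M,K$ in Lemma 3. The ratio $\theta/|\kappa|$ is bounded and $\omega(2K/L)\le2K/L+2\Delta$. By (5), one fixed $\eta$ works for all $\gamma$ near 1. The stakes are at most $L+2B=O(1/(1-\gamma))$, and passing to $\mathcal H_P$ does not increase them. ∎

**Proof of Theorem 3.** Chen, Deng and Teng (2009) prove that it is PPAD-hard to find, in an $n\times n$ bimatrix game with entries in $[0,1]$, a pair of mixed strategies at which neither player can gain more than $1/n$. We may assume $n\ge8$.

Multiply both matrices by $n^2$ and apply Lemma 3 with $\delta=0$ and accuracy 1. By (7), we can take $B=n^2$ and $M=13B^2$. Since $w_\gamma$ is $\gamma$-Hölder, (5) allows $1/\eta$ and $L$ to be polynomial in $n$.

The function $w_\gamma$ is analytic and not affine on $(0,1)$. We may therefore take $h_1,h_2$ to be fixed rational piecewise polynomials. The constants $t$ and $\kappa$ are computable to inverse-polynomial accuracy by quadrature, and $F_\xi^{-1}$ by bisection. The reward (6) is $2L$-Lipschitz in $U$. In polynomial time we can thus replace it by a list of equally likely rationals, each at least 1, moving every outcome by at most $\zeta$. Each Q-value moves by at most $\zeta$.

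Let $(x,y)$ be a $\zeta$-logit equilibrium of this team. The response to $y$ has scores within $2\zeta$ of $Q^1_{\mathcal G}+\lambda^1$, so it is $2\zeta$-balanced. Hence $x$ is $3\zeta$-balanced. By Lemma 3, both agents' scores are within 2 of their payoffs in the scaled bimatrix game, up to constants.

A softmax over at most $2n$ actions has expected score within $\log(2n)$ of the best score. Replacing a response by $x$ or $y$ costs at most $\zeta n^2\le1$. In the original game, each player's regret at $(\bar x,y)$ is therefore at most $(\log(2n)+5)/n^2\le1/n$. ∎

## References

- Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2021. Learning in matrix games can be arbitrarily complex. *COLT*.
- Armstrong, S.; and Mindermann, S. 2018. Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*.
- Aumann, R. J.; and Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.
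- Candogan, O.; Ozdaglar, A.; and Parrilo, P. A. 2013. Dynamics in near-potential games. *Games and Economic Behavior* 82.
- Chen, X.; Deng, X.; and Teng, S.-H. 2009. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56.
- Chor, B.; and Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17.
- Falniowski, F.; and Mertikopoulos, P. 2024. On the discrete-time origins of the replicator dynamics: From convergence to instability and chaos. arXiv:2402.09824.
- Fiat, A.; and Papadimitriou, C. 2010. When the players are not expectation maximizers. *SAGT*.
- Hofbauer, J.; and Sandholm, W. H. 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70.
- Ingersoll, J. 2008. Non-monotonicity of the Tversky–Kahneman probability-weighting function: A cautionary note. *European Financial Management* 14.
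- Liang, H.; Mohammadi, S.; and Zhang, K. 2026. Fictitious play when agents are not expected-utility maximizers: A geometric analysis in 2-action games. arXiv:2611.17286.
- Liao, J.; Zhu, Z.; Fang, E.; Yang, Z.; and Tarokh, V. 2026. Decoding rewards in competitive games: Inverse game theory with entropy regularization. arXiv:2601.12707.
- Machina, M. J. 1982. "Expected utility" analysis without the independence axiom. *Econometrica* 50.
- Mazumdar, E.; Panaganti, K.; and Shi, L. 2024. Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156.
- McKelvey, R. D.; and Palfrey, T. R. 1995. Quantal response equilibria for normal form games. *Games and Economic Behavior* 10.
- Monderer, D.; and Shapley, L. S. 1996. Potential games. *Games and Economic Behavior* 14.
- Palaiopanos, G.; Panageas, I.; and Piliouras, G. 2017. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*.
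- Rolland, P.; Viano, L.; Schürhoff, N.; Nikolov, B.; and Cevher, V. 2022. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.
- Tian, R.; Sun, L.; and Tomizuka, M. 2021. Bounded risk-sensitive Markov games: Forward policy design and inverse reward learning with iterative reasoning and cumulative prospect theory. *AAAI*. arXiv:2009.01495.
- Tversky, A.; and Kahneman, D. 1992. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5.
- Wright, J. R.; and Leyton-Brown, K. 2017. Predicting human behavior in unrepeated, simultaneous-move games. *Games and Economic Behavior* 106.
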